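# Exact tail bounds at large thresholds for sums of independent random variables with a moment of order δ ∈ (1, 2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_n$ be independent and centered, $\delta\in(1,2]$, $t>0$ and $m=t^{-\delta}\sum_i\mathbb E|Y_i|^\delta$. For $m\le\min\{1/16,(\delta-1)/10\}$, we find the largest possible value of $\mathbb P(\sum_iY_i\ge t)$, for every $n$ and every choice of the individual moments. For $m\le1/16$, we find the best bound that depends on $\delta$ and $m$ alone: it is the larger of a Poisson probability and a two-point probability. Both bounds remain valid with truncated moments. Exact values for larger $m$ are not determined.

## 1 Introduction

Consider independent centered random variables $Y_1,\dots,Y_n$ with sum $S$, and a threshold $t>0$. Knowing only the moments $\mathbb E|Y_i|^\delta$, we look for the least number $p_n(t)$ that guarantees
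$$\mathbb P(S\ge t)\le p_n(t).\tag{1}$$
The case of main interest is $\delta<2$, where the variances may be infinite. For $\delta\in[1,2)$, Theorem 1 of [1] gives
$$\mathbb P(S\ge t)\le(2-n^{-1})\,t^{-\delta}\sum_i\mathbb E|Y_i|^\delta\tag{2}$$
and, for every $y>0$,
$$\mathbb P(S\ge t)\le\exp\Big(-\frac{t^2}{8(\sum_i\mathbb E(Y_i^2\mathbf 1_{\{|Y_i|<y\}})+ty/3)}\Big)+\frac{4^\delta(2-n^{-1})}{t^\delta}\sum_i\mathbb E(|Y_i|^\delta\mathbf 1_{\{|Y_i|\ge y\}}).\tag{3}$$

The constant in (2) comes from von Bahr and Esseen [2]. Pinelis [3] lowered it to $C_\delta-(C_\delta-1)/n$, where $1<C_\delta<2$ for $\delta\in(1,2)$; for instance $C_{3/2}=1.306\ldots$ For inequalities of type (3), see [4, 5], and for the order of the worst-case deviations of a sample mean, see [6]. These works do not identify $p_n(t)$. The closest exact results that we know concern nonnegative variables with given means. This is Samuels' problem [7], recently solved by Ling [8]; see also [9, 10].

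Here we compute $p_n(t)$ exactly, for every $n$ and every $\delta\in(1,2]$, once $t$ exceeds an explicit threshold. The extremal laws are two-point laws with a common jump, as in Samuels' problem, although our summands need not be bounded below. We also compute the best bound that does not depend on $n$, for $t^\delta\ge16\sum_i\mathbb E|Y_i|^\delta$.

Section 2 contains the theorem and its proof. Section 3 compares the bounds on a Pareto example.

## 2 Results

For $q\in(1,2]$ and $x\in[0,1]$, write
$$\kappa_q(x)=x(1-x)^q+x^q(1-x)$$
for the central absolute moment of order $q$ of a Bernoulli variable with parameter $x$.

**Theorem 1.** *Let $\delta\in(1,2]$, $t>0$ and $\psi(x)=\min(|x|^\delta,\tfrac98|x|)$. Let $Y_1,\dots,Y_n$ be independent random variables with sum $S$ such that, for each $i$,*

- *$\mathbb E(Y_i)=0$,*
- *$\mathbb E\psi(Y_i/t)\le m_i$ (one may take $m_i=t^{-\delta}\mathbb E|Y_i|^\delta$ when this is finite).*

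*Suppose that $m=\sum_im_i$ satisfies $0<m\le1/16$.*

**Bound 1:** *If moreover $m\le(\delta-1)/10$, then*
$$\mathbb P(S\ge t)\le1-\prod_{i=1}^n(1-\pi_i),$$
*where $(\pi_i)$ is the unique solution of*
$$\kappa_\delta(\pi_i)=m_i(1-s)^\delta,\qquad\pi_i\ge0,\qquad s=\sum_i\pi_i\le\tfrac14 .\tag{4}$$
*Equality is attained by independent centered two-point variables with $\mathbb E|Y_i|^\delta=m_it^\delta$.*

**Bound 2:** *Without any further condition,*
$$\mathbb P(S\ge t)\le\max(1-e^{-\mu},\beta),$$
*where $\mu,\beta\in(0,1)$ are defined by*
$$\frac{\mu}{(1-\mu)^\delta}=m,\qquad\beta+\frac{\beta^\delta}{(1-\beta)^{\delta-1}}=m.$$
*This bound is the supremum of $\mathbb P(S\ge t)$ over all $n$ and all independent centered variables with $\sum_i\mathbb E|Y_i|^\delta=mt^\delta$. For $\delta\le5/3$ it equals $1-e^{-\mu}$.*

The proof of Bound 1 first makes the summands bounded below and then replaces them by Bernoulli variables, without lowering the tail probability. It borrows the separation of large and small values from [1, 4], and the shifted square from Cantelli's inequality. Bound 2 then follows from a concavity argument.

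**Proof of Theorem 1.** By scaling, we take $t=1$.

### Proof of Bound 1

With Bound 2 in mind, we allow a second exponent $q\in[\delta,2]$, and put $r=q-1$ and $\kappa=\kappa_q$. Bound 1 is the case $q=\delta$.

**Lemma 1.** *For $0\le x\le1/4$, we have $1-2x\le\kappa'(x)\le2/q$.*

*Proof.* We have $\kappa'(x)=(1-x)^r(1-x-qx)+x^r(q(1-x)-x)$. Both coefficients are positive, so the inequalities $(1-x)^r\ge1-x$ and $x^r\ge x$ give the lower bound.

The derivative of $(1-x)^q-x^q$ is at most $-q$. Hence
$$\kappa'(x)=(1-x)^q-x^q+q\big(x^r(1-x)-x(1-x)^r\big)\le1+q(x^r-2x).$$
This suffices if $r=1$. If $r<1$, then $\log(2/r)\ge\log4+1-2r\ge2(1-r)$, and so
$$\max_{x\ge0}(x^r-2x)=(1-r)(r/2)^{r/(1-r)}\le(1-r)e^{-2r}\le(1-r)/q^2.$$
Thus $\kappa'\le1+(1-r)/q=2/q$. ∎

Keep $m\le1/16$ fixed, and let $\mathbf m=(m_i)$ range over $\Delta=\{\mathbf m\in[0,\infty)^n:\sum_im_i\le m\}$. Consider the system
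$$\kappa(\pi_i)=m_i(1-s)^\delta,\qquad\pi_i\ge0,\qquad s=\sum_i\pi_i\le\tfrac14.\tag{5}$$
The function $\kappa$ increases on $[0,1/4]$, and $\kappa(x)\ge x(1-x)$. So the map $s\mapsto\sum_i\kappa^{-1}(m_i(1-s)^\delta)$ is well defined, continuous and nonincreasing on $[0,1]$, and it vanishes at $1$. It has a unique fixed point $s<1$. Since $s(1-s)\le\sum_i\kappa(\pi_i)\le m(1-s)$, we get $s\le m$. Therefore (5) has a unique solution, and we set
$$Q(\mathbf m)=1-\prod_i(1-\pi_i).$$

For $q=\delta$, take independent Bernoulli variables $\xi_i$ with parameters $\pi_i$, and let
$$Y_i=\frac{\xi_i-\pi_i}{1-s}.\tag{6}$$
Then $\mathbb E|Y_i|^\delta=m_i$, and $S\ge1$ exactly when some $\xi_i$ equals $1$. This gives the case of equality.

It remains to prove the following statement for independent centered variables:
$$\text{if }m\le\min\Big(\frac1{16},\frac r{10}\Big),\ \mathbf m\in\Delta\text{ and }\mathbb E\psi(Y_i)\le m_i\text{ for all }i,\text{ then }\mathbb P(S\ge1)\le Q(\mathbf m).\tag{7}$$
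We assume this condition on $m$ until (7) is proved. The next lemma shows how much moment must be saved to compensate for a lower threshold.

**Lemma 2.** *Let $\mathbf m\in\Delta$, $h_i\ge0$ and $h=\sum_ih_i<1$. Suppose that*
$$0\le m_i'(1-h)^q\le m_i-\tfrac52mh_i\quad\text{for all }i.$$
*Then $\sum_im_i'\le\sum_im_i-mh/2$ and $Q(\mathbf m')\le Q(\mathbf m)$.*

*Proof.* The function $V=-\log(1-Q)$ is $C^1$ on $\Delta$ by the implicit function theorem (at the boundary, extend $\kappa$ by $\kappa(x)=x$ for $x<0$). Put $k_i=1/\kappa'(\pi_i)$ and $c_i=\delta k_im_i(1-s)^{\delta-1}$. Since $\pi_i\le1/16$, Lemma 1 gives $q/2\le k_i\le8/7$ and $\sum_ic_i\le1/7$. Differentiating (5), we find
$$\partial_iV=(1-s)^\delta k_i\Big(\frac1{1-\pi_i}-b\Big),\qquad b=\frac{\sum_jc_j/(1-\pi_j)}{1+\sum_jc_j}\in\Big[0,\frac15\Big].$$
So all the partial derivatives are positive, and
$$\frac{\max_i\partial_iV}{\min_i\partial_iV}\le\frac{16}{7q}\cdot\frac{16/15-b}{1-b}\le\frac{16}{7q}\cdot\frac{13}{12}<\frac5{2q}.$$

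For $\theta\in[0,1]$, let $m_i(\theta)=(m_i-\frac52m\theta h_i)(1-\theta h)^{-q}\ge0$. The inequality $(1-\theta h)^q\ge1-2\theta h$ gives $\sum_im_i(\theta)\le\sum_im_i-m\theta h/2$. In particular $\mathbf m(\theta)\in\Delta$. Moreover,
$$\frac{d}{d\theta}V(\mathbf m(\theta))\le\frac{mh}{1-\theta h}\Big(q\max_i\partial_iV-\frac52\min_i\partial_iV\Big)\le0.$$
As $m_i'\le m_i(1)$, both assertions follow. ∎

We also need three elementary inequalities. Set
$$L=\frac{3r}{10},\qquad\gamma=0.71,\qquad K=\gamma\Big(\frac2q+\frac r4\Big).$$

**Lemma 3.** *The following hold.*

*(a) $m\le L^q$.*

*(b) $qL^r(1-2^{-r})\ge r/4$.*

*(c) If $0\le d\le r/6$ and $-r/3\le w\le3/5$, then $|w|^q\ge d^q-qd^r(w+d)+K(w+d)^2$.*

*Proof.* (a) As a function of $r\in(0,1]$, $L^r$ decreases, because $\log L+1<0$. The function $L^q$ increases, because $\log L+1+1/r\ge\log0.3+2>0$. For $r\le5/8$ we have $L^r\ge(3/16)^{5/8}>1/3$, so $L^q\ge r/10$. By monotonicity, $L^q\ge1/16$ for $r\ge5/8$.

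(b) Let $F(r)=qr(2r/9)^{r-1}=(1+r)r^r(9/2)^{1-r}$. The derivative $(\log F)'=1+(1+r)^{-1}+\log(2r/9)$ is increasing, and it is negative at $r=1$. So $F$ is convex and decreasing. Also $F(1)=2$, $F(1/2)=9/4$ and $F'(1/2)=\frac94(\frac53-\log9)\in(-1.2,-1.18)$. Hence
$$F(r)\ge\max(2,\ 2.84-1.2r).\tag{8}$$
Now $qL^r=\frac29F(r)\,1.35^r\ge\frac12$: use $F\ge9/4$ if $r\le1/2$, and use $F\ge2$ with $1.35^{1/2}>9/8$ otherwise. Since $1-2^{-r}\ge r/2$, (b) follows.

(c) We have $2K=2.84/q+0.355r$. This is at most $2.84-1.2r$ for $r\le0.8$, and at most $2$ for $r\ge0.8$. By (8), $2K\le F(r)$.

First let $w\le0$; the case $w=-d$ is trivial. We use Taylor's formula, then Jensen's inequality for the convex function $x^{r-1}$, and then $2d/3+|w|/3\le2r/9$:
$$\frac{|w|^q-d^q+qd^r(w+d)}{(w+d)^2}=qr\int_0^1(1-\theta)\big((1-\theta)d+\theta|w|\big)^{r-1}d\theta\ge\frac{qr}2\Big(\frac{2d+|w|}3\Big)^{r-1}\ge K.$$

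Now let $w>0$. The right side of (c) is its value at $0$, which is nonpositive by the first case, plus $(2Kd-qd^r)w+Kw^2$. Here $2Kd\le F(r)d\le qd^r$, since $d\le2r/9$. Finally $Kw^2\le w^q$, because $2/q\le2-r$ gives
$$K\le1+\tfrac12(1-r)\le(5/3)^{1-r}\le w^{r-1}.\qquad∎$$

**Reduction to summands bounded below.** Define $\chi(x)=\psi(x)$ for $x\ge0$, and $\chi(x)=\min(|x|^q,|x|)$ for $x<0$. Then $\chi\le\psi$, and $\chi(cx)\le c^q\chi(x)$ for $c\ge1$. We prove (7) under the weaker assumption $\mathbb E\chi(Y_i)\le m_i$.

For $0\le w\le L$ we have $qw^r\le(0.3e)^r\le1$. Hence, by convexity of $|x|^q$,
$$\chi(x)\ge\min(|x|^q,|x|)\ge w^q+qw^r(|x|-w)\qquad(x\in\mathbb R).\tag{9}$$
Taking $w=L$ and using Lemma 3(a), we get $\mathbb E|Y_i|\le L$, that is, $\mathbb E(Y_i)_+\le L/2$.

By continuity, there is $h_i\ge0$ such that $W_i=\max(Y_i-h_i,-L)$ is centered. The variable $D_i=W_i-Y_i+h_i$ is nonnegative, has mean $h_i$, and vanishes unless $W_i=-L$. We claim that
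$$\chi(Y_i)\ge\chi(W_i)+qL^rD_i-qh_i(W_i)_-^r.$$
If $W_i\ge0$, this holds because $\chi$ increases on $[0,\infty)$. If $W_i=-w<0$, it follows from (9) and $|Y_i|\ge w+D_i-h_i$.

Next, $\mathbb E(W_i)_-=\mathbb E(W_i)_+\le L/2$, so Jensen's inequality gives $\mathbb E[(W_i)_-^r]\le(L/2)^r$. By Lemma 3(b),
$$\mathbb E\chi(W_i)\le m_i-\tfrac r4h_i\le m_i-\tfrac52mh_i.$$
In particular $h=\sum_ih_i\le2/5$. Put
$$Y_i'=\frac{W_i}{1-h},\qquad m_i'=\frac{m_i-\frac52mh_i}{(1-h)^q}.$$
The $Y_i'$ are independent and centered, $\mathbb E\chi(Y_i')\le m_i'$, and $S\ge1$ implies $\sum_iY_i'\ge1$. By Lemma 2, $\mathbf m'\in\Delta$ and $Q(\mathbf m')\le Q(\mathbf m)$. So it suffices to treat $(Y_i')$ and $\mathbf m'$.

If $h\le1/10$, then $Y_i'\ge-r/3$. Otherwise we repeat the construction. By Lemma 2, each round with $h>1/10$ lowers $\sum_im_i$ by more than $m/20$, so the procedure stops. We may therefore assume that
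$$Y_i\ge-r/3\quad\text{for all }i.$$

**Separation of the large values.** Let $B_i=\{Y_i>3/5\}$ and $\nu_i=\mathbb P(B_i)<1$. Define
$$\omega_i=\frac{\nu_i}{1-\nu_i},\qquad u_i=-\mathbb E(Y_i\mid B_i^c),\qquad\sigma_i^2=\operatorname{Var}(Y_i\mid B_i^c).$$
In the rest of this proof, the letters $\omega,u,d,\tau,a,g,\rho$ without an index denote sums over $i$.

Centering gives $(1-\nu_i)u_i=\mathbb E(Y_i\mathbf 1_{B_i})$, so $u_i\ge\frac35\omega_i$. We have $\chi(x)\ge x^2$ on $[-1,1]$ and $\chi(x)\ge\frac35x$ for $x\ge\frac35$. Therefore
$$m_i\ge(1-\nu_i)\big(\tfrac35u_i+u_i^2+\sigma_i^2\big)\ge\tfrac35u_i+\frac{\sigma_i^2}{1+\omega}.$$
Summing over $i$ gives
$$u\le\tfrac53m\le\min\big(\tfrac5{48},\tfrac r6\big),\qquad\omega\le\tfrac{25}{144},\qquad\sum_i\sigma_i^2\le1.18\big(\tfrac1{16}-0.36\,\omega\big).\tag{10}$$

Now set
$$T=1+u,\qquad X_i=\frac{Y_i+u_i}T,\qquad d_i=\frac{u_i}T,\qquad\tau_i=\frac{\sigma_i^2}{T^2}.$$
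Then $\{S\ge1\}=\{\sum_iX_i\ge1\}$, $T\le9/8$, $1/T=1-d$ and $d\le\min(1/10,r/6)$. Given $B_i^c$, the variable $X_i$ is centered, has variance $\tau_i$, and satisfies
$$-\tfrac13\le X_i\le\frac{3/5+u}{1+u}\le0.64.$$
On $B_i$ we have $X_i>1/2$.

Let $Z_i=\min(X_i,1)$ and $\varphi(z)=z(5z-1)/4$, so that $3/16\le\varphi(z)\le z$ on $[1/2,1]$. The parameters $\rho_i$ of our Bernoulli variables are defined by
$$a_i=\mathbb E\big(\varphi(Z_i)\mathbf 1_{B_i}\big),\qquad\rho_i=a_i+\gamma(1-\nu_i)\tau_i.$$
We have $a_i\le\mathbb E(X_i\mathbf 1_{B_i})=d_i$. By (10), $\rho\le d+\gamma\tau<1/4$.

**Comparison of the probabilities.** We show that
$$\mathbb P(S<1)\ge\prod_i(1-\rho_i).\tag{11}$$
Let $R_1,\dots,R_n$ be independent, with $R_i$ distributed as $X_i$ given $B_i^c$. Let $R=\sum_iR_i$. Markov's inequality gives
$$\mathbb P(R\ge1)\le\mathbb E R^4\le0.41\tau+3\tau^2.\tag{12}$$

For $x\ge1/2$, put $z=\min(x,1)$ and $\varepsilon=1-z\in[0,1/2]$. Then
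$$\mathbb P(x+R-R_i\ge1)\le(1-1.3\varepsilon)^2+1.69\tau.$$
This is trivial for $x\ge1$. For $x<1$ it is Markov's inequality applied to $(1-1.3\varepsilon+1.3(R-R_i))^2$. Since
$$1-(1-1.3\varepsilon)^2-1.08(1-\varphi(z))=0.17\varepsilon(1-2\varepsilon)\ge0,$$
we obtain
$$\mathbb P(x+R-R_i<1)\ge1.08(1-\varphi(z))-1.69\tau.\tag{13}$$

Let $P_0=\prod_i(1-\nu_i)$ and $g_i=(\nu_i-a_i)/(1-\nu_i)\ge0$. Keep only the outcomes on which at most one $B_i$ occurs. Independence, (12) and (13) give
$$\mathbb P(S<1)\ge P_0\big(1+1.08g-\tau(0.41+3\tau+1.69\omega)\big).$$

By (10), $g\le\frac{13}{16}\omega<0.15$, so $1+1.08g\ge e^g$. Also by (10),
$$(3+\gamma^2/2)\tau+1.69\omega\le4.7\big(\tfrac1{16}-0.36\omega\big)+1.69\omega<0.3.$$
Hence $\tau(0.41+3\tau+1.69\omega)\le\gamma\tau-\gamma^2\tau^2/2\le1-e^{-\gamma\tau}$. It follows that
$$\mathbb P(S<1)\ge P_0(e^g+e^{-\gamma\tau}-1)\ge P_0\,e^{g-\gamma\tau}.$$
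Finally,
$$0<1-\rho_i=(1-\nu_i)(1+g_i-\gamma\tau_i)\le(1-\nu_i)e^{g_i-\gamma\tau_i}.$$
Taking the product over $i$ proves (11).

**Comparison of the moments.** Recall that $1\le T\le9/8$ and $q\ge\delta$. For $y\ge0$ we thus have $T^{-\delta}\chi(y)\ge\min(y/T,1)^q$, and for $-1\le y<0$ we have $T^{-\delta}\chi(y)\ge|y/T|^q$. Since $Z_i-d_i=\min(Y_i/T,1-d_i)$, this yields
$$m_i(1-d)^\delta\ge\mathbb E|Z_i-d_i|^q.\tag{14}$$

On $B_i^c$, Lemma 3(c) with $w=Y_i/T$ gives
$$\mathbb E\big(|Z_i-d_i|^q\mathbf 1_{B_i^c}\big)\ge(1-\nu_i)(d_i^q+K\tau_i).\tag{15}$$

For $z\in[1/2,1]$, the bound $d_i\le1/10$ gives $z(z-2d_i)\ge\varphi(z)(1-2d_i)$. Equivalently,
$$(z-d_i)^2\ge(1-\varphi(z))d_i^2+\varphi(z)(1-d_i)^2.$$
The function $x^{q/2}$ is increasing and concave, so the squares may be replaced by $q$-th powers. Thus
$$\mathbb E\big(|Z_i-d_i|^q\mathbf 1_{B_i}\big)\ge(\nu_i-a_i)d_i^q+a_i(1-d_i)^q.\tag{16}$$

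The convex function $x\mapsto(1-a_i)x^q+a_i(1-x)^q$ equals $\kappa(a_i)$ at $x=a_i$. Its derivative there is $q((1-a_i)a_i^r-a_i(1-a_i)^r)$, which is nonnegative because $a_i\le1/2$. So its value at $d_i\ge a_i$ is at least $\kappa(a_i)$. Combining (14)–(16), and using $a\le d$, Lemma 1 and $r/4\ge5m/2$, we obtain
$$m_i(1-a)^\delta\ge\kappa(a_i)+\Big(\frac2q+\frac r4\Big)(\rho_i-a_i)\ge\kappa(\rho_i)+\tfrac52m(\rho_i-a_i).$$

Now put $m_i'=\kappa(\rho_i)(1-\rho)^{-\delta}$ and $h_i=(\rho_i-a_i)/(1-a)$, so that $1-h=(1-\rho)/(1-a)$. Dividing the last display by $(1-a)^\delta$ gives
$$m_i'(1-h)^q\le m_i'(1-h)^\delta\le m_i-\tfrac52mh_i.$$
Lemma 2 applies, and $(\rho_i)$ is the solution of (5) for $\mathbf m'$. By (11),
$$\mathbb P(S\ge1)\le Q(\mathbf m')\le Q(\mathbf m).$$
This establishes (7), and with it Bound 1.

### Proof of Bound 2

The following lemma shows that the worst allocation of the total moment is either concentrated on one variable or spread over very many.

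**Lemma 4.** *Let $q\in(1,2]$ and $\pi_i\in[0,1)$, and suppose that $\alpha=1-\prod_i(1-\pi_i)\in(0,1/2]$. Put $s=\sum_i\pi_i$ and $\lambda=-\log(1-\alpha)$. Then*
$$\sum_i\kappa_q(\pi_i)\ge C(1-s)^q,\qquad\text{where }C=\min\Big(\frac\lambda{(1-\lambda)^q},\frac{\kappa_q(\alpha)}{(1-\alpha)^q}\Big).$$

*Proof.* We have $\pi_i\le\alpha\le s\le\lambda<1$. Let $A-Bx$ be the chord of the convex function $C(1-x)^q$ over $[\alpha,\lambda]$; note that $A>0$. Define
$$H(x)=\frac{\kappa_q(x)}x+B+\frac A\lambda\cdot\frac{\log(1-x)}x,\qquad0<x\le\alpha.$$
With $r=q-1$, the second derivative of $\kappa_q(x)/x$ is
$$qr\big((1-x)^{r-1}-x^{r-1}\big)+r(r-1)x^{r-2}\le0.$$
The function $\log(1-x)/x$ is concave, as its power series shows. So $H$ is concave. At the endpoints,
$$H(0+)=\frac{\lambda-C(1-\lambda)^q}\lambda\ge0,\qquad H(\alpha)=\frac{\kappa_q(\alpha)-C(1-\alpha)^q}\alpha\ge0.$$
Hence $H\ge0$. Summing $\pi_iH(\pi_i)$ over the nonzero $\pi_i$ gives $\sum_i\kappa_q(\pi_i)\ge A-Bs\ge C(1-s)^q$. ∎

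Take $q=\max(\delta,5/3)$. Then $(q-1)/10>1/16$, so (7) gives $\mathbb P(S\ge1)\le\alpha$, where $\alpha=Q(\mathbf m)\le s\le1/16$. By (5) and Lemma 4,
$$m\ge C(1-s)^{q-\delta}\ge C(1-\lambda)^{q-\delta}.\tag{17}$$

Suppose that $\delta>5/3$. Then $q=\delta$ and $m\ge C$. The functions $x(1-x)^{-\delta}$ and $\kappa_\delta(x)(1-x)^{-\delta}=x+x^\delta(1-x)^{1-\delta}$ are increasing. So $\lambda\le\mu$ or $\alpha\le\beta$, as required.

Suppose that $\delta\le5/3$, so that $q=5/3$. As a function of $\alpha$, the quantity $\lambda(1-\lambda)^{-5/3}$ is a power series with nonnegative coefficients and first term $\alpha$. At $\alpha=1/16$ it is less than $0.0722<\frac1{16}+\frac{2.5}{256}$. Hence, for $\alpha\le1/16$,
$$\frac\lambda{(1-\lambda)^{5/3}}\le\alpha+2.5\alpha^2\le\alpha+\alpha^{5/3}\le\frac{\kappa_{5/3}(\alpha)}{(1-\alpha)^{5/3}}.$$
So $C=\lambda(1-\lambda)^{-q}$, and (17) gives $m\ge\lambda(1-\lambda)^{-\delta}$. Therefore $\alpha\le1-e^{-\mu}$.

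For optimality we use the variables (6), whose construction needs only $m\le1/16$. With $n=1$, their tail probability is $\beta$. With $m_i=m/n$, equation (4) reads $n\kappa_\delta(s/n)=m(1-s)^\delta$. Since $\kappa_\delta(x)/x\to1$ as $x\to0$, we get $s\to\mu$ as $n\to\infty$. The tail probability $1-(1-s/n)^n$ then tends to $1-e^{-\mu}$. This completes the proof of Theorem 1. ∎

**Remark 1.** The constants $1/16$ and $1/10$ are not claimed to be optimal, but neither restriction can simply be dropped. We keep $t=1$.

For Bound 1, fix $m\le1/16$, $n=2$ and $m_1=m_2=m/2$. As $\delta\downarrow1$, the solution of (4) tends to some $\pi^*<m/4$. Fix $v\in(\pi^*,m/4)$, and let $Y_i$ take the values $1,-A,0$ with probabilities $v$, $v/A$, $1-v-v/A$. For large $A$,
$$\mathbb P(S\ge1)\ge1-(1-v)^2-2v/A>1-(1-\pi^*)^2.$$
Also $\mathbb E|Y_i|^\delta\to2v<m/2$ as $\delta\downarrow1$. So the range of Bound 1 must shrink as $\delta\downarrow1$.

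For Bound 2, let $\delta<2$ and $Y_i=1/n-\xi_i/\lambda$, with $\xi_i$ Bernoulli of parameter $\lambda/n$. As $n\to\infty$, the total moment tends to $\lambda^{1-\delta}$ and $\mathbb P(S\ge1)$ tends to $\alpha=e^{-\lambda}$. For small $\lambda$ we have $\alpha>1-e^{-1}$ and
$$\alpha+\alpha^\delta(1-\alpha)^{1-\delta}\ge\lambda^{1-\delta}+\alpha-\delta\lambda^{2-\delta}>\lambda^{1-\delta}.$$
So the formula of Bound 2 fails for large $m$.

**Remark 2.** Outside these ranges, a standard argument gives a bound that is valid for every $t$, though not exact in general. Let $m=t^{-\delta}\sum_i\mathbb E|Y_i|^\delta$. The function $x_+^{\delta-1}$ is Hölder of order $\delta-1$ with constant $1$, so $(x+y)_+^\delta\le x_+^\delta+\delta x_+^{\delta-1}y+|y|^\delta$. By induction, $\mathbb E(x+S/t)_+^\delta\le x^\delta+m$ for $x\ge0$. Markov's inequality with $x=m^{1/(\delta-1)}$ yields
$$\mathbb P(S\ge t)\le m\big(1+m^{1/(\delta-1)}\big)^{1-\delta}<\min(m,1).\tag{18}$$
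For comparison, when $\delta<2$ is fixed and $m\to0$, the exact value in Bound 2 is $m-(\delta+\frac12)m^2+O(m^3)$.

## 3 Application

### 3.1 Design of the study

For identically distributed summands, Bound 1 can be inverted in closed form. Fix a level $\alpha\in(0,1/16]$ and put $\pi=1-(1-\alpha)^{1/n}$. Assume that
$$\frac{n\kappa_\delta(\pi)}{(1-n\pi)^\delta}\le\min\Big(\frac1{16},\frac{\delta-1}{10}\Big).$$
Then $\mathbb P(S\ge t)\le\alpha$ as soon as
$$\mathbb E\psi(Y_1/t)\le\frac{\kappa_\delta(\pi)}{(1-n\pi)^\delta}.\tag{19}$$
If only $M=\mathbb E|Y_1|^\delta$ is known, this gives the threshold
$$t=(1-n\pi)\big(M/\kappa_\delta(\pi)\big)^{1/\delta}.\tag{20}$$
At this threshold, the i.i.d. variables (6), multiplied by $t$, have tail probability exactly $\alpha$.

As in [1], we test the bounds on a symmetric Pareto law. We take the density $|x|^{-3}\mathbf 1_{\{|x|\ge1\}}$, which has infinite variance. For $y\ge1$,
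$$\mathbb E\big(|Y_1|^{3/2}\mathbf 1_{\{|Y_1|\ge y\}}\big)=4y^{-1/2},\qquad\mathbb E\big(Y_1^2\mathbf 1_{\{|Y_1|<y\}}\big)=2\log y.$$
Since $\psi$ grows linearly, Theorem 1 can also be used with $\delta=2$. In that case $\mathbb E\psi(Y_1/t)=2t^{-2}(1+\log(9t/8))$ for $t\ge1$.

### 3.2 Numerical results

The table lists, to three significant digits, the threshold $t$ at which each bound equals $0.01$. The sample sizes are those used in [1].

| Inequality | $\delta$ | $n=50$ | $n=5000$ |
|---|---|---|---|
| (2) | 3/2 | 1160 | 25200 |
| (2) with the constant of [3] | 3/2 | 878 | 19000 |
| (18) | 3/2 | 737 | 15900 |
| Bound 1 with the full moment, (20) | 3/2 | 720 | 15600 |
| (3), optimized in $y$ | 3/2 | 1230 | 12400 |
| Bound 1 with the truncated moment, (19) | 2 | 255 | 2980 |

The first four rows use only $\mathbb E|Y_1|^{3/2}=4$, and the fourth is the best that this information allows. The last two rows use truncated moments, and there Theorem 1 divides the threshold of (3) by more than four. This last comparison depends on the law: for bounded summands and large $t$, the exponential bound (3) can be the smaller one.
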